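\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\se}{\sigma_{e}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\btot}{\beta_{\mathrm{tot}}}
\newcommand{\diag}{\operatorname{diag}}

\title{From two units to large networks:\\
when the set of active units determines the stored state\\
in symmetric models of working memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A recurrent network could retain two things about a stimulus: which units it activated, and how strongly. We ask when only the first survives, that is, when no two stable states have the same active units. For on-centre off-surround (OCOS) networks with symmetric inhibition and no input, we classify the activation functions that guarantee this, among those that are bounded and are smooth with positive slope above a threshold. The guarantee holds for every network size and every pattern of inhibition if and only if it holds for two identical units. This happens if and only if the function is slower than linear exactly on a half-line and the centro-affine curvature of its graph is nonincreasing there. The functions $x^n/(1+x^n)$, $n\ge1$, and $\tanh x$ pass the test, but a sum of two hyperbolic tangents can fail it. A second exact criterion treats arbitrary constant input and symmetric weights with a given lower bound on their eigenvalues. For the activation $x/(1+x)$, where uniqueness was known under uniform inhibition, OCOS networks keep the property under inputs up to self-excitation minus leak, and this threshold is sharp. The property also holds on the Gaussian rings of \citet{PS2026} when excitation is no wider than inhibition and total inhibition is at most total excitation plus leak, less an explicit finite-size term. Under uniform input, every stable single item on such a ring is centred exactly on a unit or exactly between two, however soft its translation mode.
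\end{abstract}

\section{Introduction}\label{sec:intro}

Items in visual working memory are not all remembered equally well. Slot theories treat an item as either stored or absent \citep{ZhangLuck2008}, whereas resource theories allow one item to be favoured at the expense of another \citep{BaysHusain2008}. Recurrent networks have room for both descriptions. A pattern of persistent activity specifies a set of active units, and it also assigns a level of activity to each. Whether the levels carry any information beyond the set depends on the circuit.

Recently, \citet{PS2026} joined \emph{on-centre off-surround} (OCOS) networks \citep{Grossberg1973,Sengupta2014} and \emph{bump attractors} \citep{Amari1977} in one family, with the thresholded activation $x/(1+x)$. Their Proposition~2 shows that, under uniform inhibition and without input, the active units of a stable OCOS state are equally active. The active set then fixes the state. Their proof uses the fact that all active units solve the same quadratic equation, which is no longer true when inhibition depends on distance. Their simulations of wider excitation also point to the active set: items stay locked to the lattice, and the input needed to move one is predicted by how close a neighbouring unit is to becoming active.

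These observations raise a question. \emph{Can a network hold the same set of active units at two different stable patterns of activity?} If it can, it is able to remember which of two stored items was the stronger, or on which side of a lattice point an item lay. If it cannot, we call the network \emph{digital}.

Earlier work answers this in special settings. In threshold-linear networks the equilibrium equations on an active set are linear, so a nondegenerate solution is unique, and the theory concerns which sets occur \citep{Hahnloser2003,Curto2019}; \citet{Collazos2022} extend the study of permitted sets to nonlinear activations. For shunting networks with uniform inhibition, \citet{Grossberg1973} showed that slower-than-linear signals equalise activity. For sigmoidal networks, stable states have been located under conditions that make self-coupling dominate the interactions \citep{Cheng2006}. In the other direction, activations can be designed to store amplitude, by tuning a linear gain \citep{Carroll2014}, by using a staircase \citep{Cihak2024}, or by prescribing values and slopes \citep{Avram2026}. We know of no earlier criterion that decides, for a given nonlinear activation, whether some pattern of lateral inhibition can produce such a memory. Convexity of the energy is not available: even on a fixed active set, stable states can coexist with saddles.

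The paper has three main results, all for symmetric weights.
\begin{enumerate}[leftmargin=*]
\item \textbf{A classification in the narrow (OCOS) limit} (Section~\ref{sec:narrow}). Without input, all OCOS networks with a given bounded activation are digital if and only if all pairs of identical units are. We express this as an explicit condition on the activation (Theorem~\ref{thm:narrow}). Several common activations satisfy it, but concavity does not imply it (Corollary~\ref{cor:examples}).
\item \textbf{Sharp limits on input and connectivity} (Sections~\ref{sec:general} and~\ref{sec:sharp}). A second classification allows lateral excitation and any constant input, given a lower bound on the eigenvalues of the weights (Theorem~\ref{thm:wide}). For $x/(1+x)$ we give a bound on the input and a bound on the weights, each of which excludes even marginally stable alternatives (Theorem~\ref{thm:standard}). Gaussian OCOS rings show that neither bound can be improved (Proposition~\ref{prop:sharp}).
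\item \textbf{Exact lattice locking} (Section~\ref{sec:locking}). In an explicit parameter region, which contains both main runs of \citet{PS2026} at every width they simulate, there is no continuous attractor. Under uniform input, a stable single item is mirror-symmetric and is determined by its width up to rotation (Corollary~\ref{cor:locking}).
\end{enumerate}

In short, under these conditions a transient cue can move the network from one stable state to another only by changing which units are active. Section~\ref{sec:discussion} considers what this means for models of priority and precision.

\section{Model}\label{sec:model}

\subsection{The additive network}

We consider $N$ rate units obeying
\begin{equation}\label{eq:model}
\dot x_i=-\lambda x_i+\sum_jW_{ij}F(x_j)+I_i ,
\end{equation}
with leak $\lambda>0$, a symmetric matrix $W$ and a constant input $I$. Tonic inhibition counts as negative input. Throughout, an \emph{activation} is a bounded continuous function $F$ that vanishes for $x\le0$ and is $C^1$ with $F'>0$ on $(0,\infty)$. Formulas for $F$ always refer to $x>0$. We call $F(x)=x/(1+x)$ the \emph{standard} activation. The outputs are $y_i=F(x_i)$, and the \emph{active set} is $\A=\{i:x_i>0\}$.

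\subsection{OCOS networks and the ring family}

An \emph{OCOS network} has $W_{ii}=\alpha_i$ and $W_{ij}=-\beta_{ij}\le0$ for $i\ne j$. We assume nothing about the sizes or the spatial arrangement of the $\beta_{ij}$.

The \emph{ring family} of \citet{PS2026} has the standard activation, distances $d_{ij}=\min(|i-j|,N-|i-j|)$, and weights $W=E-B$, where
\begin{equation}\label{eq:ring}
E_{ij}=\alpha\,\frac{e^{-d_{ij}^2/2\se^2}}{\sum_le^{-d_{il}^2/2\se^2}},\qquad
B_{ij}=\beta_0e^{-d_{ij}^2/2\RF^2}\ \ (i\ne j),\qquad B_{ii}=0 ,
\end{equation}
and $\alpha,\beta_0,\RF>0$. Total excitation is $\alpha$ and total inhibition is $\btot=\sum_jB_{ij}$. At $\se=0$ we set $E=\alpha\,\Id$, which gives an OCOS network. A \emph{single item of width $n$} is an equilibrium whose active set consists of $n$ consecutive units, with $1\le n<N$.

\subsection{Stability and digital memory}

At an equilibrium, let
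\begin{equation}\label{eq:hessian}
H_{ij}=\frac{\lambda}{F'(x_i)}\,\delta_{ij}-W_{ij},\qquad i,j\in\A .
\end{equation}
This is the Hessian, with respect to the active outputs, of the energy of \citet{CohenGrossberg1983}. We call the equilibrium \emph{stable} if $H\succ0$ and \emph{semistable} if $H\succeq0$. An equilibrium at a local minimum of the energy, degenerate or not, is semistable.

When no unit is exactly at threshold, stable means strictly linearly stable, as in \citet[Theorem~1]{PS2026}. Indeed, the Jacobian is block triangular with diagonal blocks $-\lambda\,\Id$ and $-H\Lambda$, where $\Lambda=\diag(F'(x_i))$, and $H\Lambda$ is similar to $\Lambda^{1/2}H\Lambda^{1/2}$. Our uniqueness statements also allow inactive units at threshold. In our counterexamples every unit is active.

A network, together with its input, is \emph{digital} if distinct stable equilibria have distinct active sets. Active units of a digital network need not be equally active, but their levels cannot depend on the history of stimulation. If a permutation of the units preserves $W$, $I$ and the active set of a stable state, then it must preserve the state itself.

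\section{Theory of the narrow limit}\label{sec:narrow}

This section concerns OCOS networks during a delay, when $I=0$. The proofs for this section and the next are collected in Appendix~\ref{app:proofs}.

\subsection{Two units decide the question for every network}

For $x>0$ define
\begin{equation}\label{eq:defs}
p=F-xF',\qquad \phi=\frac{x}{F},\qquad \psi=\frac{F'}{Fp}\quad(\text{where }p>0).
\end{equation}
Since $\phi'=p/F^2$, the inequality $p>0$ says that $F(x)/x$ has negative slope. In Grossberg's terminology, $F$ is slower than linear there.

\begin{theorem}[Classification of activations]\label{thm:narrow}
For an activation $F$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every OCOS network with activation $F$ and $I=0$ is digital.
\item In every such network with $N=2$ and $\alpha_1=\alpha_2$, each stable equilibrium with both units active has $x_1=x_2$.
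\item The set $\{x>0:p(x)>0\}$ is a half-line $(x_0,\infty)$, with $x_0\ge0$, and on it $\psi$ is a convex function of $\phi$.
\end{enumerate}
If $F$ is $C^3$ on $(0,\infty)$, the convexity in (c) holds if and only if
\begin{equation}\label{eq:kappa}
\kappa(x)=\frac{-F''(x)}{\big(F(x)-xF'(x)\big)^3}
\end{equation}
is nonincreasing on $(x_0,\infty)$.
\end{theorem}

The reduction to two units is explicit. Suppose that a large OCOS network has two stable states $x\ne\tilde x$ with the same active set. The proof finds a unit $i$ whose two values $x_i\ne\tilde x_i$ together form a stable state $(x_i,\tilde x_i)$ of a pair of identical units, with suitable self-excitation and mutual inhibition. Thus, if no such pair can hold unequal activations, adding units and structuring their inhibition cannot help.

Conversely, when (c) fails, $k$ uncoupled copies of the pair have at least $2^k$ stable states with all $2k$ units active. By the implicit function theorem these states persist under small changes of the weights.

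The quantity $\kappa$ is the centro-affine curvature of the graph of $F$, which is constant on conics centred at the origin \citep[Section~2]{Bor2021}. Such conics are the borderline case in (c). On them $F^{-2}$ is a quadratic polynomial in $\phi$, so $\psi=-\tfrac12\,d(F^{-2})/d\phi$ is affine.

\subsection{Which activations pass the test}

\begin{corollary}[Examples]\label{cor:examples}
Every OCOS network with $I=0$ is digital if $F(x)$ is $x^n/(1+x^n)$ with $n\ge1$, or $\tanh x$, or $1-e^{-x}$. This conclusion is false for $F(x)=\tanh x+\tanh kx$ when $k$ is sufficiently large.
\end{corollary}

The case $n=1$ with identical units and uniform inhibition gives Proposition~2 of \citet{PS2026}, because every permutation of the active units is then a symmetry. The counterexample is strictly concave, and hence slower than linear at every $x>0$. That property alone therefore does not equalise two identical units in the additive network. Appendix~\ref{app:shunting} proves the digital property for the shunting network with the standard activation.

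\subsection{Equally spaced items under distance-dependent inhibition}

A calculation that assumes equal activations gives a sufficient condition for storing a regular array. Uniqueness makes the condition necessary as well.

\begin{corollary}[Exact condition for a regular array]\label{cor:array}
In the ring family with $\se=0$ and $I=0$, let $\A$ consist of $S\ge2$ equally spaced units, where $S$ divides $N$. Let $\rho_{\max}$ and $\rho_{\min}$ be the extreme eigenvalues of the circulant matrix $(B_{ij})_{i,j\in\A}$. There is a stable equilibrium with active set $\A$ if and only if
\begin{equation}\label{eq:array}
\alpha-\rho_{\max}>\sqrt{\lambda(\alpha-\rho_{\min})}.
\end{equation}
\end{corollary}

For example, take run~A of \citet{PS2026} ($N=160$, $\RF=6$, $\alpha=4$, $\lambda=1$), where the numerical search for capacity stopped at 40 items. For $S=80$ and $\beta_0=0.2$ the two sides of \eqref{eq:array} are $2.70$ and $2.05$, so 80 items can be held. For $\beta_0=0.3$ they are $2.04$ and $2.07$, so no distribution of activity holds this array stably.

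\section{Results for sustained input and wide excitation}\label{sec:wide}

\subsection{A second criterion covers weights of either sign}\label{sec:general}

We now allow lateral excitation and arbitrary constant input. In place of the signs of the weights, we constrain the most negative eigenvalue of $W$.

\begin{theorem}[Classification under a spectral bound]\label{thm:wide}
Fix an activation $F$, a leak $\lambda>0$ and a number $\gamma\ge0$. The network \eqref{eq:model} is digital for every $N$, every symmetric $W\succeq-\gamma\,\Id$ and every constant input if and only if, on $x>0$,
\[
\chi=\frac{F'}{\lambda+\gamma F'}\quad\text{is a convex function of}\quad G=\lambda x+\gamma F .
\]
If $F$ is $C^3$ on $(0,\infty)$, this is equivalent to $F'''(\lambda+\gamma F')\ge3\gamma(F'')^2$ there.
\end{theorem}

The condition is $\gamma\le\lambda$ for the standard activation and $\gamma\le\lambda/2$ for $1-e^{-x}$. For $\tanh x$ it fails for every $\gamma$, because $F'''<0$ near zero. Three activations that all pass the test of Theorem~\ref{thm:narrow} are thus separated by this one.

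\subsection{Two sharp thresholds for the standard activation}\label{sec:sharp}

With the standard activation we can take advantage of self-excitation, and we can include semistable states. Including them matters because the points of a continuous attractor have singular Hessians.

\begin{theorem}[Uniqueness of semistable states]\label{thm:standard}
Let $F$ be the standard activation and put $m_i=\max(\lambda,W_{ii})$. Each set of units is the active set of at most one semistable equilibrium if either of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the network is an OCOS network and $I_i\le m_i-\lambda$ for every $i$;
\item $W+\diag(m_i)\succeq0$, with any constant input.
\end{enumerate}
\end{theorem}

For a common self-weight $\alpha\ge\lambda$, the two conditions are $I_i\le\alpha-\lambda$ and $W\succeq-\alpha\,\Id$. The first permits tonic inhibition of any strength. A single construction shows that both constants are best possible.

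\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\alpha\ge\lambda$ and $\varepsilon>0$. There is a member of the ring family with $\se=0$, self-excitation $\alpha$ and $W\succeq-(\alpha+\varepsilon)\Id$ that, under some uniform input $I<\alpha-\lambda+\varepsilon$, has two stable equilibria in which every unit is active.
\end{proposition}

In these states the activity alternates between two levels around the ring. The network remembers whether the even or the odd units are the stronger, although none is silent.

\subsection{Lattice locking is exact}\label{sec:locking}

Condition (b) of Theorem~\ref{thm:standard} can be verified for all widths $\se\le\RF$ at once. Let
\[
\eta=\sum_{d\in\mathbb Z,\ |d|\ge N/2}e^{-d^2/2\RF^2},
\]
which bounds the Gaussian tail cut off by the finite ring.

\begin{corollary}[Locking along the family]\label{cor:locking}
In the ring family, suppose that $0\le\se\le\RF$ and
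\begin{equation}\label{eq:balance}
\max(\btot-\alpha,0)+2(\alpha+\beta_0)\eta\le\lambda .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item For every constant input, each active set carries at most one semistable equilibrium. There are therefore at most $2^N$ semistable equilibria, and no continuum of them.
\item For uniform input, there is up to rotation at most one semistable single item of each width $n$. It is mirror-symmetric, about a unit if $n$ is odd and about the midpoint of two neighbouring units if $n$ is even.
\end{enumerate}
\end{corollary}

Runs A and B of \citet{PS2026} have $\alpha=4$, $\lambda=1$, $\se\le\RF/2$, $\btot<4.4$ and $\eta<10^{-37}$. The corollary applies to all of them, including the fine sweeps and the settings with tonic inhibition. Those sweeps found widths at which a very small input moves an item. Even at these widths, and at all widths in between, a single item has no semistable position other than the sites and their midpoints.

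\section{Discussion}\label{sec:discussion}

\subsection{Discrete and continuous attractors}

Finite size alone does not force a network to have discrete memories. Small threshold-linear rings can be tuned to hold a continuum of positions \citep{Noorman2024}. Along such a continuum the outputs change while the active set stays fixed. Corollary~\ref{cor:locking} shows that the standard activation rules this out throughout the stated region, so no tuning within that region can produce a continuous attractor.

\subsection{Implications for visual working memory}

\paragraph{Priority.} Suppose that two trials present the same items with different emphasis. If a digital network ends both trials in stable states with the same active units, it ends them in the same state. To retain the difference, a model can recruit more units for the favoured item, rely on transients or slow variables, or leave the conditions of the theorems.

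\paragraph{Precision.} In the region of Corollary~\ref{cor:locking}(b), a stable single item has at most $2N$ possible centres. Widening excitation can slow the relaxation towards these positions, but it does not add positions between them.

\subsection{Limitations and future directions}

All the proofs use the symmetry of $W$. The two classifications concern classes of networks, so an activation that fails a test may still give a digital network for particular weights. We have not decided whether the ring family is digital at $I=0$ when $\se>0$ and condition (b) of Theorem~\ref{thm:standard} fails. The results also concern equilibria only. They do not estimate the input needed to shift an item or the rate of drift under noise.

\subsection{Conclusion}

For symmetric OCOS networks without input, whether any pattern of inhibition can store activity levels on a fixed active set is decided by two units, and hence by the shape of the activation. For the standard activation it cannot. The active set continues to determine the stable state up to a sharp level of input, and, within the region of Corollary~\ref{cor:locking}, as excitation widens.

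\appendix
\section{Proofs}\label{app:proofs}

At an equilibrium the active outputs determine all activations, through $\lambda x=Wy+I$. Two distinct equilibria with the same active set therefore differ at an active unit. When comparing them we restrict all vectors, matrices and sums to that set, and mark quantities belonging to the second equilibrium with a tilde. Dividing $W$ and $I$ by $\lambda$ reduces to $\lambda=1$ without changing equilibria or their stability.

\subsection*{Two standard lemmas}

Part (a) below is the discrete ground-state (Picone) inequality, and part (b) is the quadratic case of the co-coercivity inequality of \citet{Baillon1977}.

\begin{lemma}\label{lem:matrix}
Let $Q=\diag(q_i)$ with all $q_i>0$.
\begin{enumerate}[label=(\alph*)]
\item If $W$ is symmetric with nonpositive off-diagonal entries and $y$ has positive entries, then $W\succeq\diag\big((Wy)_i/y_i\big)$.
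\item If $H,L\succeq0$ and $H+L=Q$, then for every vector $z$,
\[
\sum_i\frac{(Lz)_i^2}{q_i}\le z^\top Lz,\qquad \sum_i\frac{(Hz)_i^2}{q_i}\le z^\top Hz .
\]
The first inequality is strict if $H\succ0$ and $Lz\ne0$.
\item For $c\ge0$, $Q-cww^\top\succ0$ if and only if $c\sum_iw_i^2/q_i<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
\[
z^\top Wz-\sum_i\frac{(Wy)_i}{y_i}z_i^2=\sum_{i<j}(-W_{ij})\,y_iy_j\Big(\frac{z_i}{y_i}-\frac{z_j}{y_j}\Big)^2 .
\]
For (b), the eigenvalues of $M=Q^{-1/2}LQ^{-1/2}$ lie in $[0,1]$. With $v=Q^{1/2}z$, the first inequality reads $v^\top(M-M^2)v\ge0$. If $H\succ0$, the eigenvalues lie in $[0,1)$, so equality forces $Mv=0$, that is, $Lz=0$. Exchanging $H$ and $L$ gives the second inequality. For (c), multiply on both sides by $Q^{-1/2}$.
\end{proof}

The second lemma is the upper Hermite--Hadamard inequality with its classical converse.

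\begin{lemma}\label{lem:HH}
A continuous function $f$ on an interval is convex if and only if $\int_a^bf\le\tfrac12\big(f(a)+f(b)\big)(b-a)$ for all $a<b$ in the interval.
\end{lemma}

\begin{proof}
A convex function lies on or below its chords. If $f$ is not convex, it lies strictly above some chord at some point. Let $(a,b)$ be the maximal open interval around that point on which it does so. Then $f$ meets the chord at $a$ and $b$, and the inequality fails on $[a,b]$.
\end{proof}

\subsection*{Theorem~\ref{thm:narrow}}

Take $\lambda=1$. In addition to \eqref{eq:defs}, define for $x>0$
\[
s=-\frac1{2F^2},\qquad q=\frac1{F'}-\phi=\frac{p}{FF'} .
\]
Then $s'=F'/F^3>0$, and $p$, $q$ and $\phi'$ have the same sign. Where they are positive,
\begin{equation}\label{eq:psi}
\psi=\frac{s'}{\phi'}=\frac1{F^2q}.
\end{equation}
Call $0<a<b$ a \emph{splitting pair} if $p(a)>0$, $p(b)>0$ and
\begin{equation}\label{eq:split}
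0\le\tfrac12\big(\psi(a)+\psi(b)\big)\big(\phi(b)-\phi(a)\big)<s(b)-s(a).
\end{equation}
We show that each of (a), (b) and (c) is equivalent to the absence of splitting pairs.

\medskip\noindent\emph{Step 1: if (a) fails, there is a splitting pair.}
Let $x\ne\tilde x$ be stable equilibria with the same active set. Since $(Wy)_i=x_i=\phi(x_i)y_i$, Lemma~\ref{lem:matrix}(a) gives
\[
L=W-\diag(\phi(x_i))\succeq0,\qquad\text{and}\qquad H+L=\diag(q(x_i)).
\]
As $H\succ0$, we have $q(x_i)>0$, and hence $p(x_i)>0$, for every active $i$. The same holds for $\tilde x$. Put $\Delta_i=\phi(\tilde x_i)-\phi(x_i)$. The two equilibrium equations give
\[
(L\tilde y)_i=\Delta_i\tilde y_i,\qquad(\tilde Ly)_i=-\Delta_iy_i .
\]
If every $\Delta_i$ is zero, choose $i$ with $x_i\ne\tilde x_i$. These two numbers, in increasing order, satisfy \eqref{eq:split}. Otherwise Lemma~\ref{lem:matrix}(b) gives
\[
\sum_i\frac{\Delta_i^2\tilde y_i^2}{q(x_i)}<\sum_i\Delta_i\tilde y_i^2,\qquad
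\sum_i\frac{\Delta_i^2y_i^2}{q(\tilde x_i)}<-\sum_i\Delta_iy_i^2 .
\]
Add these, and use \eqref{eq:psi} together with $\tilde y_i^2-y_i^2=2y_i^2\tilde y_i^2\big(s(\tilde x_i)-s(x_i)\big)$. The result is
\[
\sum_iy_i^2\tilde y_i^2\,\Delta_i\Big[\tfrac12\big(\psi(x_i)+\psi(\tilde x_i)\big)\Delta_i-\big(s(\tilde x_i)-s(x_i)\big)\Big]<0 .
\]
Choose a negative term. It is unchanged when $x$ and $\tilde x$ are exchanged, so we may suppose that $\Delta_i>0$. Its bracket is then negative. This forces $s(\tilde x_i)>s(x_i)$, so $x_i<\tilde x_i$, and these numbers form a splitting pair.

\medskip\noindent\emph{Step 2: if there is a splitting pair, (b) fails.}
Let $a<b$ be such a pair and put $y_1=F(a)$, $y_2=F(b)$ and
\[
c=\frac{\phi(b)-\phi(a)}{y_2^2-y_1^2}\ge0,\qquad w=(y_2,-y_1)^\top,\qquad
W=\diag\big(\phi(a),\phi(b)\big)+cww^\top .
\]
The diagonal entries $\phi(a)+cy_2^2$ and $\phi(b)+cy_1^2$ are equal and positive, and the off-diagonal entry is $-cy_1y_2\le0$. Since $w^\top y=0$, we have $Wy=(a,b)^\top$, so $(a,b)$ is an equilibrium. Its Hessian is $\diag(q(a),q(b))-cww^\top$. By Lemma~\ref{lem:matrix}(c) and \eqref{eq:psi}, this is positive definite exactly when
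\[
c\,y_1^2y_2^2\big(\psi(a)+\psi(b)\big)<1,
\]
which is the strict inequality in \eqref{eq:split}. Thus (b) fails.

If (b) fails, exchanging the two units gives a second stable state with the same active set, so (a) fails. This closes the cycle of implications for (a) and (b).

\medskip\noindent\emph{Step 3: (c) holds if and only if there is no splitting pair.}
Suppose first that $\{p>0\}$ is a half-line. Then $\phi$ is an increasing coordinate on it, and $s(b)-s(a)=\int_{\phi(a)}^{\phi(b)}\psi\,d\phi$ by \eqref{eq:psi}. By Lemma~\ref{lem:HH}, there is no splitting pair exactly when $\psi$ is convex in $\phi$.

It remains to find a splitting pair when $\{p>0\}$ is not a half-line. This set is open. It is nonempty, because $F$ is bounded and so $\phi\to\infty$. Hence there are $0<a_0<a_1$ with $p(a_0)>0\ge p(a_1)$. Choose $0<\varepsilon<1/\psi(a_0)$ and put $h=\phi-\varepsilon s$. Then $h'(a_0)>0>h'(a_1)$, so the maximum of $h$ on $[a_0,a_1]$ exceeds both end values. By Sard's theorem, the critical values of a $C^1$ function of one variable have measure zero. We can therefore choose a regular value $v$ with
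\[
\max\{h(a_0),h(a_1)\}<v<\max_{[a_0,a_1]}h .
\]
Let $a$ be the first point after $a_0$ at which $h=v$, and let $b$ be the first such point after $a_1$. The latter exists because $h\ge\phi\to\infty$. Then $a<a_1<b$, and $h'>0$ at both points. At both, therefore, $p>0$ and $\psi<1/\varepsilon$. Finally, $h(a)=h(b)$ gives $\phi(b)-\phi(a)=\varepsilon\big(s(b)-s(a)\big)>0$, and \eqref{eq:split} follows.

\medskip\noindent\emph{Step 4: the curvature.}
Let $F$ be $C^3$. Using $p'=-xF''$ and $p+xF'=F$, we find
\[
\psi'=\frac{F''}{p^2}-\frac{(F')^2}{F^2p},\qquad
\frac{d\psi}{d\phi}=-F^2\kappa-\frac{(F')^2}{p^2},
\]
and then
\[
\Big(\frac{d\psi}{d\phi}\Big)'=-F^2\kappa'+\frac{2F'F''}{p^3}\,(F-p-xF')=-F^2\kappa' .
\]
Since $\phi$ increases on $(x_0,\infty)$, $\psi$ is convex in $\phi$ exactly when $\kappa'\le0$. \qed

\subsection*{Corollary~\ref{cor:examples}}

For $F=x^n/(1+x^n)$ we have $xF'=nF(1-F)$. Thus $p=Fw$, where $w=1-n+nF$ increases to $1$, and $\{p>0\}$ is a half-line. On it,
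\[
\kappa=\frac{p'}{xp^3}=\frac{n(1-F)}{x^2F^2}\Big(\frac2{w^2}+\frac{n-1}{w^3}\Big)
\]
is a product of two positive decreasing functions.

For $\tanh x$ and $1-e^{-x}$, the function $f=-F''$ equals $2\sinh x/\cosh^3x$ and $e^{-x}$, respectively. Both are positive and log-concave on $(0,\infty)$. Hence $p(x)=\int_0^xtf(t)\,dt>0$, and
\[
\kappa'=\frac{f'p-3xf^2}{p^4}.
\]
This is negative where $f'\le0$. Where $f'(x)>0$, log-concavity gives $f(t)\le f(x)e^{(t-x)f'(x)/f(x)}$. Integrating yields $p\le xf^2/f'$, so again $\kappa'<0$.

Finally, $\tanh x+\tanh kx$ is strictly concave on $(0,\infty)$ and vanishes at zero, so it has $p>0$ for all $x>0$. Let $f_0$ and $p_0$ be the functions $f$ and $p$ for $\tanh x$. At any fixed $x>0$, $\tanh kx\to1$ as $k\to\infty$, and its first three derivatives tend to zero. So $\kappa'(x)$ tends to the derivative of $f_0/(1+p_0)^3$ at $x$. That derivative equals $2$ at zero. Fixing a small $x>0$, we obtain $\kappa'(x)>0$ for all large $k$. \qed

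\subsection*{Corollary~\ref{cor:array}}

The network is digital by Corollary~\ref{cor:examples}, and rotation by $N/S$ preserves $\A$. In a stable state, $u=1+x_i$ is therefore constant on $\A$. The restriction $B_\A$ of $B$ is nonnegative and circulant, so its row sum is $\rho_{\max}$. The equilibrium equation gives $\lambda u=\alpha-\rho_{\max}$, and $H=(\lambda u^2-\alpha)\Id+B_\A$. Hence $H\succ0$ gives \eqref{eq:array}.

Conversely, \eqref{eq:array} implies $\alpha-\rho_{\max}>0$ and $(\alpha-\rho_{\max})^2>\lambda(\alpha-\rho_{\max})$. The same formula thus defines a value $u>1$ with $H\succ0$. All units outside $\A$ receive only inhibition and rest below threshold. \qed

\subsection*{Theorem~\ref{thm:wide}}

The function $G$ is an increasing coordinate on $(0,\infty)$, and $\chi=dF/dG$. Put $L=W+\gamma\,\Id\succeq0$. On the active set of an equilibrium,
\[
(Ly)_i=G(x_i)-I_i,\qquad H+L=\diag\big(1/\chi(x_i)\big).
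\]
Let $x\ne\tilde x$ be stable with the same active set. Put $z=\tilde y-y$ and $\Delta_i=G(\tilde x_i)-G(x_i)$, so that $Lz=\Delta\ne0$. Applying Lemma~\ref{lem:matrix}(b) at each equilibrium and averaging gives
\[
\sum_i\Delta_i\Big[\tfrac12\big(\chi(x_i)+\chi(\tilde x_i)\big)\Delta_i-z_i\Big]<0 .
\]
But $z_i=\int_{G(x_i)}^{G(\tilde x_i)}\chi\,dG$. If $\chi$ is convex in $G$, every term is nonnegative by Lemma~\ref{lem:HH}, which is a contradiction.

If $\chi$ is not convex in $G$, Lemma~\ref{lem:HH} gives $0<a<b$ such that
\[
c\big(\chi(a)+\chi(b)\big)<1,\qquad\text{where}\quad c=\frac{G(b)-G(a)}{2\big(F(b)-F(a)\big)}>0 .
\]
Take $w=(1,-1)^\top$, $W=cww^\top-\gamma\,\Id$ and $I_1=I_2=\tfrac12\big(G(a)+G(b)\big)$. Both $(a,b)$ and $(b,a)$ satisfy $(Ly)_i=G(x_i)-I_i$, and both are stable by Lemma~\ref{lem:matrix}(c).

The last assertion follows by differentiating $d\chi/dG=\lambda F''/(\lambda+\gamma F')^3$. \qed

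\subsection*{Theorem~\ref{thm:standard}}

At a semistable equilibrium write $u_i=1+x_i>1$ for the active units. Then $y_i=1-1/u_i$ and $H=\diag(\lambda u_i^2)-W$. Since $H_{ii}\ge0$ and $u_i>1$, we have $\lambda u_i^2\ge m_i$. We claim that there are numbers $q_i$ such that
\begin{equation}\label{eq:q}
H\preceq\diag(q_i),\qquad 0<q_i\le2\lambda u_i^2,\qquad q_i=2\lambda u_i^2\ \text{ only if }\ \lambda u_i^2=m_i .
\end{equation}
In case (b), take $q_i=\lambda u_i^2+m_i$. In case (a),
\[
\frac{(Wy)_i}{y_i}=\lambda u_i-\frac{I_i}{y_i}\ge\lambda u_i-\frac{m_i-\lambda}{y_i},
\]
so Lemma~\ref{lem:matrix}(a) allows us to take
\[
q_i=\lambda u_i(u_i-1)+\frac{m_i-\lambda}{y_i}=2\lambda u_i^2-\frac{\lambda u_i^2-m_i}{y_i}.
\]
The first expression is positive, and the second gives the rest of \eqref{eq:q}.

Now let $x$ and $\tilde x$ be semistable with the same active set, and put $z=\tilde y-y$. Since $\tilde x_i-x_i=u_i\tilde u_iz_i$, subtracting the equilibrium equations gives $(Wz)_i=\lambda u_i\tilde u_iz_i$. Therefore
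\[
(Hz)_i=\lambda u_i(u_i-\tilde u_i)z_i,\qquad(\tilde Hz)_i=\lambda\tilde u_i(\tilde u_i-u_i)z_i .
\]
Apply the second inequality of Lemma~\ref{lem:matrix}(b) to $H$ and to $\tilde H$, add, and divide by $\lambda$:
\[
\sum_i(u_i-\tilde u_i)^2z_i^2\Big[\frac{\lambda u_i^2}{q_i}+\frac{\lambda\tilde u_i^2}{\tilde q_i}-1\Big]\le0 .
\]
By \eqref{eq:q}, each fraction is at least $\tfrac12$, and both equal $\tfrac12$ only if $u_i=\tilde u_i$. Every term with $u_i\ne\tilde u_i$ is thus strictly positive, and the others vanish. Hence $x=\tilde x$. \qed

\subsection*{The spectrum of the ring}

The last two proofs use the same Fourier estimates. For $0\le\sigma\le\RF$ let
\[
\Theta_\sigma(k)=\sum_{d\in\mathbb Z}e^{-d^2/2\sigma^2}\cos kd,\qquad
T_\sigma(k)=\sum_{-N/2<d\le N/2}e^{-d^2/2\sigma^2}\cos kd ,
\]
with $\Theta_0=T_0=1$. Then $|\Theta_\sigma(k)-T_\sigma(k)|\le\eta$, and the eigenvalues of \eqref{eq:ring} are
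\begin{equation}\label{eq:eig}
\widehat W(k)=\alpha\,\frac{T_{\se}(k)}{T_{\se}(0)}+\beta_0-\beta_0T_{\RF}(k),\qquad k=\frac{2\pi l}{N},\quad 0\le l<N .
\end{equation}
With $\zeta=e^{-1/2\sigma^2}\in[0,1)$, Jacobi's triple product \citep[Chapter~21]{WW1927} states that
\begin{equation}\label{eq:jacobi}
\Theta_\sigma(k)=\prod_{j\ge1}(1-\zeta^{2j})\big(1+2\zeta^{2j-1}\cos k+\zeta^{4j-2}\big).
\end{equation}

\subsection*{Proposition~\ref{prop:sharp}}

Take $\lambda=1$ and $\nu=\varepsilon/4$, and write $\Theta=\Theta_{\RF}$ and $T=T_{\RF}$. Choose $\RF$ so large that $\Theta(0)>3+4(\alpha+\nu)/\varepsilon$. By \eqref{eq:jacobi}, $0<\Theta(\pi)<1$. Each factor of the product is smallest at $k=\pi$, and comparing the first factors gives
\[
\Theta(k)-\Theta(\pi)\ge4\zeta\,\Theta(\pi)\cos^2(k/2).
\]
For even $N$, every frequency $k\ne\pi$ in \eqref{eq:eig} has $\cos^2(k/2)\ge\sin^2(\pi/N)$, while $\eta$ decays faster than any power of $N$. We can therefore fix an even $N$ such that $\eta<1$, $0<T(\pi)<1$, and $T(k)>T(\pi)$ at all the other frequencies. Set
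\[
\beta_0=\frac{2(\alpha+\nu)}{T(0)+T(\pi)-2}\in(0,\varepsilon/2),\qquad \mu=\widehat W(\pi).
\]
By \eqref{eq:eig}, $\mu$ is the largest eigenvalue of $W$, it is simple, and $1\le\alpha<\mu<\alpha+\varepsilon/2$. The smallest eigenvalue is $\widehat W(0)=-\mu-2\nu>-(\alpha+\varepsilon)$.

Let $P$ be the space of vectors that are constant on the even units and constant on the odd units. In terms of these two values, $W$ acts on $P$ as
\[
\begin{pmatrix}-\nu&-\mu-\nu\\-\mu-\nu&-\nu\end{pmatrix}.
\]
Choose $1<u_1<u_2$ with $u_1u_2=\mu$. Give the even units activation $u_1-1$ and the odd units activation $u_2-1$, with outputs $y_1$ and $y_2$. Since $\mu y_2=\mu-u_1$ and $\mu y_1=\mu-u_2$, this is an equilibrium for the uniform input
\[
I=\mu-1+\nu(y_1+y_2)<\alpha-1+\varepsilon .
\]
Its Hessian preserves $P$, and hence $P^\perp$. On $P$ it acts as
\[
\begin{pmatrix}u_1^2+\nu&\mu+\nu\\\mu+\nu&u_2^2+\nu\end{pmatrix},
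\]
which has positive trace and determinant $\nu(u_1-u_2)^2>0$. As $u_1,u_2\to\sqrt\mu$, the Hessian tends to $\mu\,\Id-W$, which is positive definite on $P^\perp$. The equilibrium is therefore stable when $u_1$ and $u_2$ are close enough. Rotating it by one site gives the second equilibrium. \qed

\subsection*{Corollary~\ref{cor:locking}}

Fix $k$, and let $r_\sigma=\Theta_\sigma(k)/\Theta_\sigma(0)$ and $t_\sigma=T_\sigma(k)/T_\sigma(0)$. By \eqref{eq:jacobi},
\[
r_\sigma=\prod_{j\ge1}\Big[1-\frac{4\zeta^{2j-1}}{(1+\zeta^{2j-1})^2}\sin^2\frac k2\Big].
\]
Each factor lies in $(0,1]$ and is nonincreasing in $\sigma$. Hence $0\le r_{\RF}\le r_{\se}\le1$. Also $|t_\sigma|\le1$ and
\[
\Theta_\sigma(0)(r_\sigma-t_\sigma)=\big(\Theta_\sigma(k)-T_\sigma(k)\big)-t_\sigma\big(\Theta_\sigma(0)-T_\sigma(0)\big),
\]
so $|r_\sigma-t_\sigma|\le2\eta/T_\sigma(0)\le2\eta$. Since $\beta_0T_{\RF}(0)=\btot+\beta_0$, equation \eqref{eq:eig} gives
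\begin{align*}
\widehat W(k)&\ge\alpha r_{\se}+\beta_0-(\btot+\beta_0)r_{\RF}-2(\alpha+\beta_0)\eta\\
&\ge(\alpha-\btot)r_{\RF}-2(\alpha+\beta_0)\eta\ \ge\ -\lambda ,
\end{align*}
where the last step is \eqref{eq:balance}. Thus $W\succeq-\lambda\,\Id$, and Theorem~\ref{thm:standard}(b) proves (a).

Under uniform input, rotations and reflections of the ring map semistable equilibria to semistable equilibria. Any two arcs of $n$ units are related by a rotation, and each is preserved by reflection about its midpoint. Part (b) now follows from (a). \qed

\section{The shunting OCOS network}\label{app:shunting}

The same comparison applies when a unit's activation gates its inputs. With the standard activation, constants $C,D>0$ and symmetric $\beta_{ij}\ge0$, consider
\begin{equation}\label{eq:shunt}
\dot x_i=-x_i+(C-x_i)F(x_i)-(D+x_i)\sum_{j\ne i}\beta_{ij}F(x_j).
\end{equation}

\begin{proposition}\label{prop:shunt}
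Each set of units is the active set of at most one strictly linearly stable equilibrium of \eqref{eq:shunt} with no unit at threshold.
\end{proposition}

\begin{proof}
The empty active set forces $x=0$, so suppose that it is nonempty. Put $W_{ij}=-\beta_{ij}$ and $W_{ii}=0$, and redefine
\[
\phi(x)=\frac{2x+1-C}{D+x},\qquad q=\frac{F\phi'}{F'} .
\]
An active unit obeys $\dot x_i=-(D+x_i)\big[\phi(x_i)y_i-(Wy)_i\big]$. At equilibrium $\phi(x_i)\le0$, which forces $C>1$. Then $\phi'>0$ and $C-1+D\phi>0$ on $(0,\infty)$.

Inactive units do not feed back, and the active block of the Jacobian is
\[
-\diag(D+x_i)\,H\,\diag(F'(x_i)),\qquad H=\diag\big(\phi(x_i)+q(x_i)\big)-W .
\]
This block is similar to a matrix congruent to $-H$, so strict linear stability implies $H\succ0$.

Keep $s=-1/(2F^2)$ and define $\psi=s'/\phi'=1/(F^2q)$. Step~1 of the proof of Theorem~\ref{thm:narrow} uses only this identity, the equation $(Wy)_i=\phi(x_i)y_i$ and the above form of $H$. Two stable states with the same active set would therefore give $a<b$ satisfying \eqref{eq:split}. By Lemma~\ref{lem:HH}, this is impossible if $\psi$ is convex in $\phi$. Now
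\[
\frac1F=1+\frac{2-\phi}{C-1+D\phi},\qquad
-\frac{d}{d\phi}\frac1F=\frac{C-1+2D}{(C-1+D\phi)^2}.
\]
Both are positive, decreasing, convex functions of $\phi$. Their product is therefore convex, and it equals $\psi$.
\end{proof}

For $\beta_{ij}=1$, \citet[Proposition~6]{PS2026} determine which states with equal activations are stable. Proposition~\ref{prop:shunt} shows that no stable states with unequal activations are missing from that analysis.

\end{document}
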